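# Consistent Robust Regression with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time estimator for high-dimensional linear regression that is consistent when a constant fraction $\alpha$ of the data points are arbitrary, in both covariates and responses. If the adversary knows the true model, this is impossible: every estimator has error $\Omega(\alpha\sigma)$, where $\sigma$ is the noise level. We assume instead that the adversary knows the model up to a Gaussian perturbation of total length about $R$, and does not see the clean responses.

Our estimator is consistent once $R\gtrsim\sigma\alpha\sqrt{\log(1/\alpha)}$, which can be far below the noise level. For $R\gtrsim\sigma\sqrt{\log n}$, a second estimator matches least squares on the clean points, including the leading constant. We also locate the statistical threshold. For fixed $\alpha$ and polynomial sample sizes, consistency is possible if $R\sqrt{\log n}/\sigma\to\infty$, and impossible if this ratio is below a constant. The main tool is a Stein identity that arbitrary outliers are forced to satisfy, because the randomness it uses is that of the model.

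## 1 Introduction

Bhatia, Jain, Kamalaruban and Kar [3] studied the regression model

$$\mathbf y=X^\top w^*+\mathbf b^*+\boldsymbol\epsilon,\tag{1}$$

where $\mathbf b^*$ corrupts a constant fraction of the responses. They gave an efficient, consistent estimator against an adversary who is ignorant of three things: the covariates, the noise, and $w^*$.

The third kind of ignorance plays no role in their analysis. A corruption in (1) is *added* to the true response, so the problem is invariant under shifts of $w^*$. The same feature limits the model. A stuck sensor replaces a measurement, and a forged record has invented covariates as well. The standard model for such outliers is Huber's, and there consistency is impossible [4, 9].

The proof of that impossibility tailors the outliers to $w^*$. This raises the question we study: *how accurately must an adversary know the model in order to bias its estimate?* The answer, up to logarithmic factors, is $\alpha\sigma$. The adversary must already know $w^*$ about as well as the best worst-case estimator can learn it.

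**Table 1.** Results for Gaussian covariates and a small constant fraction $\alpha$ of corruptions.

| Paper | Corruption | Adversary's knowledge of $w^*$ | Error$/\sigma$ | Consistent | Efficient |
|---|---|---|---|---|---|
| [3, 8, 13] | added to $y$, independent of $x$ | irrelevant | $\tilde O(\sqrt{d/n})$ | Yes | Yes |
| [6] | $y$ replaced | exact | $\sqrt{d/n}+\alpha/\sqrt{\log(e+n\alpha^2/d)}$ | Yes | No |
| [7, 9] | $(x,y)$ arbitrary | exact | $\tilde O(\sqrt{d/n})+\alpha$ | No | Yes [7] |
| **Theorem 3** | $(x,y)$ arbitrary | $R=\tilde\Theta(\alpha\sigma)$ | $O_\alpha(d^{-1/4})$ for $n\ge d^5$ | **Yes** | **Yes** |
| **Theorem 4** | $(x,y)$ arbitrary | $R\gtrsim\sigma\sqrt{\log n}$ | $(1+\gamma)\sqrt{d/((1-\alpha)n)}$ | **Yes** | **Yes** |

## 2 Related Works

We compare earlier work by what may be corrupted, what the adversary knows, and whether consistency is achieved efficiently.

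1. (Additive corruptions) Model (1) is well understood. Efficient estimators are consistent even when almost all responses are corrupted [8, 13]; see also the earlier work [15]. These results need clean covariates and corruptions independent of them. When arbitrary outliers are also present [10], the error again contains a term that depends on their fraction.
2. (Arbitrary outliers) Under Huber contamination the minimax error is $\sigma(\sqrt{d/n}+\alpha)$ [4, 9], and error $O(\alpha\sigma)$ is attainable efficiently [7].
3. (Replaced responses) Diakonikolas, Gao, Kane, Pensia and Xie [6] showed that clean covariates restore consistency at a logarithmic rate. They also gave statistical query and low-degree evidence that efficient algorithms cannot beat $\alpha\sigma$ in their model. This is the closest work to ours.

Several of our ingredients are borrowed.

- Perturbing a worst-case parameter is smoothed analysis [12], which is usually applied to running time, as in [2]. Here it removes a statistical barrier.
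- Our pilot estimator filters covariates and then minimizes a Huber-type loss, following [11].
- Our correction step adapts Prony's annihilating filter (see [16]). Its analysis uses the second-order Stein formula [1].
- Our lower bound uses the symmetrization idea from arbitrarily varying channels [5].
- Our inefficient estimator exploits the tails of the covariates, as does that of [6].

## 3 Our Contributions

Theorem 3 gives an efficient, consistent estimator for $R\gtrsim\sigma\alpha\sqrt{\log(1/\alpha)}$. At this scale outliers cannot be recognized individually. The adversary can draw points whose law is within $O(R/\sigma)$ of the clean law in total variation. Theorem 4 shows that for larger $R$ the outliers have asymptotically no cost. Theorem 5 shows that the requirement in Theorem 3 is necessary up to logarithmic factors, and determines the order of the statistical threshold.

**Discussion on Problem Setting.** The perturbation is only $R/\sqrt d$ per coordinate. Its center is arbitrary and is not given to the estimator. As a special case, the setting covers a Gaussian prior on $w^*$ with any contamination independent of $w^*$ and of the noise.

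Our guarantees hold with high probability over the perturbation, and they need $d\to\infty$. We make no claim of consistency in fixed dimension. The model is incomparable with (1), whose corrupted responses still depend on $w^*$.

**Paper Organization.** Section 4 defines the model, Section 5 gives the algorithms, and Section 6 states the guarantees. The proofs are completed in the appendices.

## 4 Problem Formulation

**Definition 1** (Blind adversary). An *$R$-blind instance* with $n$ points and corruption level $\alpha$ is generated as follows.

1. The adversary chooses a center $w_0\in\mathbb R^d$ and an integer $m$ with $(1-\alpha)n\le m\le n$.
2. Clean covariates $x_i\sim\mathcal N(0,I_d)$, $i\in G$, are drawn independently, where $|G|=m$.
3. Having seen these, the adversary chooses $n-m$ arbitrary pairs $(x_i,y_i)$, $i\notin G$.
4. Independently of all this, $g\sim\mathcal N(0,I_d)$ and i.i.d. $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are drawn. With $u=g/\sqrt d$,
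$$w^*=w_0+Ru,\qquad y_i=x_i^\top w^*+\epsilon_i\quad(i\in G).$$

The adversary may be randomized. The estimator receives the $n$ pairs in random order, together with $\alpha,\sigma,R$. It is *consistent* if $\|\hat w-w^*\|/\sigma\to0$ in probability as $n,d\to\infty$.

An $R$-blind instance is also $R'$-blind for every $R'\le R$: split the perturbation into two independent Gaussians and absorb one into $w_0$. So a lower bound on $R$ suffices. In the algorithms and proofs we rescale so that $\sigma=1$.

We write $C,c$ for positive universal constants and $\alpha_0$ for a sufficiently small one. We set
$$\kappa=\alpha\sqrt{\log(1/\alpha)}+\sqrt{d/n}.$$
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric tensor $T$, we write $T[z]$ for its contraction with $z$ in one index. As usual, we suppress the numerical precision of convex programs.

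The Hermite tensors are defined by $e^{s^\top x-\|s\|^2/2}=\sum_k\langle H_k(x),s^{\otimes k}\rangle/k!$. For $x\sim\mathcal N(0,I)$, different orders are orthogonal, $\mathbb E\langle A,H_k(x)\rangle^2\le k!\|A\|_F^2$, and

$$\mathbb E\,e^{\mathrm i\Delta^\top x}H_k(x)=e^{-\|\Delta\|^2/2}(\mathrm i\Delta)^{\otimes k}.\tag{2}$$

For a multi-index $I=(I_1,\dots,I_{k+1})$, they satisfy the recurrence

$$x_a\,H_{k+1}(x)_I=H_{k+2}(x)_{aI}+\sum_{l=1}^{k+1}\mathbf 1\{a=I_l\}\,H_k(x)_{I\setminus l},\tag{3}$$

where $I\setminus l$ omits the $l$-th index. In particular, $\|H_k(x)\|_F\le Cd^{k/2}$ when $k\le4$ and $\|x\|^2\le2d$.

**Definition 2** (Filter). Given a feature map $\phi$, a set $\mathcal I\subseteq[n]$ and a level $K$, $\mathrm{FILTER}(\phi,\mathcal I,K)$ maximizes $\sum_ia_i$ over $a\in[0,1]^n$ supported on $\mathcal I$, subject to $\sum_ia_i\phi(x_i)\phi(x_i)^\top\preceq KnI$.

This is a semidefinite program. All weights in this paper are computed from the covariates alone, so they are independent of $g$ and of the noise.

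## 5 BRR: An Annihilating Filter Approach to Consistent Robust Regression

Let $\tilde w$ be a robust pilot estimate, with error $\Delta=w^*-\tilde w$ and residuals $r_i$. Consider the moments

$$M_k=\frac1n\sum_ia_i\cos(r_i-k\pi/2)\,H_k(x_i).\tag{4}$$

By (2), the clean points contribute about $\mu\Delta^{\otimes k}$ for a scalar $\mu$. Contraction with $u$ therefore maps their order $k+1$ contribution to $u^\top\Delta$ times their order $k$ contribution.

We will prove that the outliers obey the same rule with multiplier $u^\top\Delta-R$, however they were chosen. Hence one linear combination of the moments cancels all the outliers at once and leaves a rank-one matrix that reveals $\Delta$. This combination depends on the unknown $u$. The algorithm instead searches for any combination that looks rank one, and the symmetry of the moment tensor shows that this is enough.

**Algorithm 1** BRR: Blind Robust Regression (first replace $R$ by $\min\{R,1\}$)

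1. Let $b$ minimize $\|\sum_ib_ix_ix_i^\top\|$ over $b\in[0,1]^n$ with $\sum_ib_i\ge(1-\alpha)n$.
2. Let $\tilde w=\arg\min_w\sum_ib_i\log\cosh(y_i-x_i^\top w)$ and $r_i=y_i-x_i^\top\tilde w$.
3. Let $a=\mathrm{FILTER}((H_0,\dots,H_4),\{i:\|x_i\|^2\le2d\},\sqrt d)$.
4. Form the symmetric 3-tensor $T$ on $\mathbb R^{1+d}$ with $T_{000}=M_0$, $T_{00j}=(M_1)_j$, $T_{0jk}=(M_2)_{jk}$ and $T_{jkl}=(M_3)_{jkl}$.
5. Set $D=0$ and repeat the following $\lceil\log_2d\rceil$ times.
   - With $P=[-D,\ I_d]$, let $z$ minimize $\|P\,T[z]\,P^\top\|_F$ subject to $T[z]_{00}=1$ and $\|z\|\le24/R$.
   - If this program is feasible, replace $D$ by the projection of $(T[z]_{j0})_{j=1}^d$ onto the ball of radius $C_0\kappa$ about the origin. The constant $C_0$ is that of Lemma 6.
6. Return $\tilde w+D$.

When $R$ is large, a simpler correction is available. An outlier's residual is then spread over a range of width $R$, so it interacts only with the low frequencies of a score function. We remove those frequencies.

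Fix a function $k$ whose Fourier transform $\hat k$ is smooth, even, compactly supported, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. For a large constant $L$, let $\Lambda=L^3$ and $k_\Lambda(t)=k(t/\Lambda)/\Lambda$. Let $\psi_0$ clip its argument to $[-L,L]$. The *high-pass Huber score* is
$$\psi=\psi_0-k_\Lambda*\psi_0 .$$

**Algorithm 2** HPH: High-Pass Huber Regression

1. Compute $\tilde w$ as in Algorithm 1.
2. Discard the points with $\|x_i\|^2\notin[d/2,2d]$. Call two remaining points *neighbors* if $|x_i^\top x_j|>\frac12\|x_i\|\|x_j\|$. Let $\mathcal I$ consist of those with at most $L$ neighbors.
3. Let $a=\mathrm{FILTER}(x\mapsto x,\mathcal I,L)$.
4. Return the minimizer of $F(w)=\sum_ia_i\Psi(y_i-x_i^\top w)$ over $\|w-\tilde w\|\le1$, where $\Psi'=\psi$.

We show that, with high probability, $F$ is convex on this ball.

## 6 Consistency Guarantees

**Theorem 3.** Let $\alpha\le\alpha_0$, $d\ge C$, $n\ge d^5$ and $R\ge C\sigma\kappa$. On every $R$-blind instance, BRR runs in polynomial time. For every $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cd}$,
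$$\|\hat w-w^*\|\le C\sigma\,\max\Big\{1,\frac{\sigma^2}{R^2}\Big\}\,\frac{d^{-1/4}}{\sqrt\delta}.$$

**Theorem 4.** For every $\gamma\in(0,1)$ there are constants $L$ and $C_\gamma$ with the following property. Let $\alpha\le\alpha_0$, $n\ge C_\gamma d$, $d\ge C_\gamma\log n$ and $R\ge C_\gamma\sigma\sqrt{\log n}$. On every $R$-blind instance, with probability at least $1-\gamma$, HPH returns in polynomial time a vector with
$$\|\hat w-w^*\|\le(1+\gamma)\,\sigma\sqrt{d/m}.$$

Least squares on the $m$ clean points has error $(1+o(1))\sigma\sqrt{d/m}$ when $d\to\infty$ and $d/m\to0$. So HPH does essentially as well as an estimator that is told which points are outliers.

**Theorem 5.**

(a) Let $\alpha<1/2$, $n\ge10$ and $R\le c\alpha\sigma/\sqrt{\log n}$. For every estimator there is an $R$-blind instance on which $\|\hat w-w^*\|\ge c\alpha\sigma$ with probability at least $0.4$.

(b) Let $\alpha\le\alpha_0$, $d\to\infty$, $n\ge d^2$ and $R\sqrt{\log d}/\sigma\to\infty$. Then a consistent estimator exists.

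For fixed $\alpha\le\alpha_0$ and $d^2\le n\le d^{O(1)}$, the threshold is therefore $R\asymp\sigma/\sqrt{\log n}$. The estimator in (b) is not efficient.

The analysis of BRR has two phases.

**Coarse convergence.** The pilot has the usual worst-case accuracy. We also need it to be a Lipschitz function of $w^*$.

**Lemma 6.** Let $\alpha\le\alpha_0$ and $n\ge Cd$. There is an event $\mathcal E$ of probability at least $1-Ce^{-cd}$, determined by the clean covariates and the noise, on which the following holds for every $w^*$. The pilot satisfies $\|\tilde w-w^*\|\le C_0\kappa\le\frac12$. With the outliers, covariates and noise held fixed, $\tilde w$ is a smooth function of $w^*$ whose Jacobian $J$ satisfies $\|J\|\le C$.

**Fine convergence.** The next lemma shows that an annihilating combination exists. The one after it shows that the algorithm can use this fact without knowing the combination. Put
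$$e=(1,\Delta),\qquad z^*=(R-u^\top\Delta,\ u),\qquad\mu=\frac mn\,\exp\Big(-\frac{1+\|\Delta\|^2}2\Big).$$
On $\mathcal E$ we have $\mu\in[\frac14,1]$.

**Lemma 7.** In the setting of Theorem 3 with $R\le1$, the following hold with probability at least $1-\delta-Ce^{-cd}$: the event $\mathcal E$, the bound $\|u\|\le2$, and
$$\|T[z^*]-\mu R\,ee^\top\|_F\le\eta:=Cd^{-1/4}/\sqrt\delta.$$

**Lemma 8.** Suppose the conclusions of Lemma 7 hold, $\eta\le R/8$ and $\|D-\Delta\|\le R/8$. Then one iteration of Step 5 produces $D'$ with
$$\|D'-\Delta\|\le C\big(\|D-\Delta\|^2/R+\eta/R^2\big).$$

*Proof of Theorem 3.* Since $\kappa$ is small, the condition $R\ge C\kappa$ survives the replacement of $R$ by $\min\{R,1\}$. The projection in Step 5 ensures $\|D-\Delta\|\le2C_0\kappa\le1$ throughout. If $\eta>R/8$, this already gives error at most $8\eta/R^2$.

Otherwise, Lemma 8 and $R\ge C\kappa$ give $\|D'-\Delta\|\le\frac12\|D-\Delta\|+C\eta/R^2$. After $\lceil\log_2d\rceil$ iterations the error is at most $1/d+2C\eta/R^2$. ∎

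## 7 Open Problems

We do not know whether efficient consistency is possible for $\sigma/\sqrt{\log n}\ll R\ll\alpha\sigma$. We also do not know whether the rate $\sigma\sqrt{d/n}$ is attainable when $R\le\sigma$. The exponents in Theorem 3 and the constant $\alpha_0$ have not been optimized.

## References

[1] P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[2] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[3] K. Bhatia, P. Jain, P. Kamalaruban and P. Kar. Consistent robust regression. *NIPS*, 2017.

[4] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[5] I. Csiszár and P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inf. Theory*, 1988.

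[6] I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[7] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *NeurIPS*, 2023.

[8] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

[9] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

[10] C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.

[11] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

[12] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

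[13] A. Suggala, K. Bhatia, P. Ravikumar and P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. *COLT*, 2019.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[15] E. Tsakonas, J. Jaldén, N. Sidiropoulos and B. Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Process. Lett.*, 2014.

[16] M. Vetterli, P. Marziliano and T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.*, 2002.

---

# Supplementary Material

## A Subset Convexity and Filtering Guarantees

Let $n\ge Cd$. The event $\mathcal E$ consists of the following statements.

- **(E1)** $\|\sum_Gx_ix_i^\top-mI\|\le C\sqrt{nd}$. In particular, $\|\sum_Gx_ix_i^\top\|\le2n$.
- **(E2)** For all $\beta\le\frac12$ and all $c_i\in[0,1]$ with $\sum_Gc_i\le\beta n$, we have $\|\sum_Gc_ix_ix_i^\top\|\le C(n\beta\log(1/\beta)+\sqrt{nd})$.
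- **(E3)** $\sum_G\epsilon_i^2\le2n$ and $\|\sum_Gx_i\tanh\epsilon_i\|\le2\sqrt{nd}$.

It has probability at least $1-Ce^{-cd}$. Indeed, (E1) is the standard bound on Gaussian singular values. For (E2), a $j\times d$ Gaussian matrix has squared norm at most $C(j+d+t)$ with probability $1-e^{-t}$. Take $t=d+2j\log(en/j)$, apply a union bound over all subsets, and pass to fractional weights by convexity. Both parts of (E3) are $\chi^2$ bounds, the second after conditioning on the noise.

On $\mathcal E$, if $\|w-w^*\|\le2$ then $\sum_G(y_i-x_i^\top w)^2\le20n$. So at most $20n/s^2$ clean residuals exceed $s$ in magnitude. Suppose that $\sum_G(1-a_i)\le\beta n$ and $\beta':=\beta+20/s^2\le\frac12$. Then (E1) and (E2) give the subset convexity bound

$$\sum_Ga_i\mathbf 1\{|y_i-x_i^\top w|\le s\}\,x_ix_i^\top\succeq\big(m-Cn\beta'\log(1/\beta')-C\sqrt{nd}\big)I.\tag{5}$$

**Lemma 9.** If $\sum_{G\cap\mathcal I}\phi(x_i)\phi(x_i)^\top\preceq K_0nI$ with $K_0\le K$, then $a=\mathrm{FILTER}(\phi,\mathcal I,K)$ satisfies $\sum_{G\cap\mathcal I}(1-a_i)\le(K_0/K)n$.

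*Proof.* Give weight $1$ to each point of $G\cap\mathcal I$ and weight $(1-K_0/K)a_i$ to each outlier. These weights are feasible, so their sum is at most $\sum_ia_i$. Rearranging gives the claim. ∎

We also use two published results.

- *Second-order Stein inequality* [1]. If $f:\mathbb R^d\to\mathbb R^d$ is smooth and Lipschitz and $g\sim\mathcal N(0,I)$, then
$$\mathbb E\,(g^\top f(g)-\operatorname{div}f(g))^2\le\mathbb E\|f(g)\|^2+\mathbb E\|\nabla f(g)\|_F^2.\tag{6}$$
- *Matrix Chernoff bound* [14]. For independent $N\times N$ matrices with $0\preceq A_i\preceq BI$, and $t\ge6\|\sum_i\mathbb EA_i\|$, we have $\Pr(\|\sum_iA_i\|\ge t)\le N2^{-t/B}$.

## B Convergence Proofs for BRR

### Proof of Lemma 6

We have $\sum_G(1-b_i)\le\alpha n$. The indicator of $G$ is feasible in Step 1, so $\|\sum_ib_ix_ix_i^\top\|\le m+C\sqrt{nd}$. Moreover,
$$\sum_{i\notin G}b_ix_ix_i^\top=\sum_ib_ix_ix_i^\top-\sum_Gx_ix_i^\top+\sum_G(1-b_i)x_ix_i^\top.$$
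By (E1) and (E2), both the left side and the last term have norm at most $C(n\alpha\log(1/\alpha)+\sqrt{nd})$.

The negative gradient of the pilot objective at $w^*$ is
$$\sum_Gx_i\tanh\epsilon_i-\sum_G(1-b_i)x_i\tanh\epsilon_i+\sum_{i\notin G}b_ix_i\tanh(y_i-x_i^\top w^*).$$
The last two sums each have total weight at most $\alpha n$. By (E3) and Cauchy–Schwarz, the gradient has norm at most
$$2\sqrt{nd}+C\sqrt{\alpha n\,(n\alpha\log(1/\alpha)+\sqrt{nd})}\le Cn\kappa.$$

Apply (5) with $s$ a large constant. It shows that the Hessian $\mathcal H$ is at least $cnI$ on the unit ball about $w^*$. The objective is convex, so its minimizer is unique and lies within $C_0\kappa$ of $w^*$. Taking $\alpha_0$ small and $n/d$ large makes $C_0\kappa\le\frac12$.

Only the clean responses depend on $w^*$. The implicit function theorem gives $J=\mathcal H^{-1}\mathcal H_G$, where $\mathcal H_G\preceq2nI$ is the clean part of the Hessian at $\tilde w$. Hence $\|J\|\le C$. ∎

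### Proof of Lemma 7

Write $c_k(r)=\cos(r-k\pi/2)$, so that $c_{k+1}'=c_k$. Let $U_k$ be the part of the sum (4) that comes from outliers. Put $\theta=d^{1/4}$. By the filter constraint and Cauchy–Schwarz, for all $k\le4$ and all numbers $|h_i|\le1$,

$$\Big\|\frac1n\sum_ia_ih_iH_k(x_i)\Big\|_F\le\theta.\tag{7}$$

**Step 1: the clean points.** The feature map $\phi=(H_0,\dots,H_4)$ satisfies $\mathbb E\phi\phi^\top\preceq24I$, and $\|\phi\|^2\le Cd^4$ on $\mathcal I=\{i:\|x_i\|^2\le 2d\}$. Since $n\ge d^5$, the matrix Chernoff bound gives $\sum_{G\cap\mathcal I}\phi\phi^\top\preceq144nI$ with probability $1-Ce^{-cd}$.

By Lemma 9, the points of $G\cap\mathcal I$ lose total weight at most $144n/\sqrt d$. By Cauchy–Schwarz, restoring their weights to $1$ changes each $M_k$ by at most $144d^{-1/4}$.

For $k\le3$ and a fixed $v$ in the unit ball, consider the i.i.d. tensors
$$c_k(\epsilon_i+x_i^\top v)\,H_k(x_i)\,\mathbf 1\{\|x_i\|^2\le2d\},\qquad i\in G.$$
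They have norm at most $Cd^{3/2}$ and are $Cd^2$-Lipschitz in $v$. By (2), their mean is within $Ce^{-cd}$ of $e^{-(1+\|v\|^2)/2}v^{\otimes k}$.

By Hoeffding's inequality in Hilbert space, their average deviates from the mean by more than $d^{-1/4}$ with probability at most $2\exp(-cnd^{-7/2})\le2\exp(-cd^{3/2})$. A $d^{-3}$-net of the ball has $\exp(Cd\log d)$ points. So a deviation bound of $Cd^{-1/4}$ holds for all $v$ at once, and in particular for $v=\Delta$. Thus, outside an event of probability $Ce^{-cd}$,

$$\|M_k-\mu\Delta^{\otimes k}-U_k\|_F\le Cd^{-1/4},\qquad k\le3.\tag{8}$$

**Step 2: the outliers.** Condition on everything except $g$, and assume $\mathcal E$. The residual of an outlier depends on $g$ only through $\tilde w$. With $J_{aj}=\partial\tilde w_a/\partial w^*_j$,
$$\frac{\partial r_i}{\partial g_j}=-\frac R{\sqrt d}\sum_ax_{ia}J_{aj}.$$
Fix $k\le2$. By the recurrence (3),

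$$\frac{\partial(U_{k+1})_I}{\partial g_j}=-\frac R{\sqrt d}\sum_aJ_{aj}\Big(V_{aI}+\sum_{l=1}^{k+1}\mathbf 1\{a=I_l\}(U_k)_{I\setminus l}\Big),\tag{9}$$

where $V=\frac1n\sum_{i\notin G}a_ic_k(r_i)H_{k+2}(x_i)$. By (7), the tensors $V$, $U_k$ and $U_{k+1}$ have norm at most $\theta$ for every $g$. The tensor in parentheses therefore has norm at most $(1+3\sqrt d)\theta$. Since $R\le1$ and $\|J\|\le C$, we get $\|\nabla U_{k+1}\|_F\le C\theta$.

To compute the divergence in the first index, set $I_1=j$ in (9) and sum over $j$. Leaving aside the factor $-R/\sqrt d$, three kinds of terms arise.

- The term with $V$ has norm at most $\|J\|_F\theta\le C\sqrt d\,\theta$.
- The term $l=1$ equals $(\operatorname{tr}J)\,U_k$.
- Each term with $l\ge2$ is $J$ applied to one index of $U_k$, and has norm at most $C\theta$.

Hence
$$\Big\|\operatorname{div}U_{k+1}+\frac{R\operatorname{tr}J}{\sqrt d}\,U_k\Big\|_F\le C\theta.$$
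Apply (6) for each value of the last $k$ indices, sum the results, and divide by $d$. This yields

$$\mathbb E\,\Big\|U_{k+1}[u]+\frac{R\operatorname{tr}J}d\,U_k\Big\|_F^2\le\frac{C\theta^2}d.\tag{10}$$

Next apply (6) to $f=\Delta$, which has $\|f\|\le1$ and $\nabla f=(R/\sqrt d)(I-J)$. This yields

$$\mathbb E\,\Big(u^\top\Delta-R+\frac{R\operatorname{tr}J}d\Big)^2\le\frac Cd.\tag{11}$$

Let $\lambda=u^\top\Delta-R$. Since $\|U_k\|_F\le\theta$, the bounds (10) and (11) give
$$\mathbb E\|U_{k+1}[u]-\lambda U_k\|_F^2\le C\theta^2/d=Cd^{-1/2}.$$

**Step 3: conclusion.** We have $\|u\|\le2$ with probability $1-e^{-cd}$, and then $|\lambda|\le2$. Also,
$$\mu\Delta^{\otimes(k+1)}[u]-\lambda\mu\Delta^{\otimes k}=\mu R\,\Delta^{\otimes k}.$$
By (8), Step 2 and Markov's inequality, with the stated probability,
$$\|M_{k+1}[u]-\lambda M_k-\mu R\,\Delta^{\otimes k}\|_F\le Cd^{-1/4}/\sqrt\delta,\qquad k=0,1,2.$$
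Since $z^*=(-\lambda,u)$, these are exactly the blocks of $T[z^*]-\mu R\,ee^\top$. ∎

### Proof of Lemma 8

Let $h=\Delta-D=Pe$. We have $\|z^*\|\le3$ and $T[z^*]_{00}\ge\mu R/2\ge R/8$. So $z^*/T[z^*]_{00}$ is feasible in Step 5. As $\|P\|\le2$, its objective value is at most $2\|h\|^2+32\eta/R$.

Let $z$ be the minimizer, and write
$$Q=\begin{pmatrix}1&0\\-D&I\end{pmatrix},\qquad Q\,T[z]\,Q^\top=\begin{pmatrix}1&p^\top\\p&N\end{pmatrix}.$$
Then $\|N\|\le2\|h\|^2+32\eta/R$, and the new iterate before projection is $D+p$. Also $Qe=(1,h)$, and $z^*=Q^\top(s,u)$ with $s=R-u^\top h$.

The symmetry of $T$ gives $T[z]\,z^*=T[z^*]\,z$. The right side is within $24\eta/R$ of $\nu e$, where $\nu=\mu R\,e^\top z$. Multiplying by $Q$, which has norm at most $2$, gives
$$s+p^\top u=\nu+O(\eta/R),\qquad sp+Nu=\nu h+O(\eta/R).$$
Subtract $h$ times the first equation from the second and rearrange:
$$s(p-h)-\big((p-h)^\top u\big)h=(h^\top u)h-Nu+O(\eta/R).$$
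The left side has norm at least $(R-4\|h\|)\|p-h\|\ge\frac R2\|p-h\|$. The right side has norm at most $C(\|h\|^2+\eta/R)$.

Finally, $p-h=D+p-\Delta$, and projecting onto a ball that contains $\Delta$ does not increase the distance to $\Delta$. ∎

## C Proof of Theorem 4

We choose $L$ large in terms of $\gamma$, and then $C_\gamma$ large in terms of $L$ and $\gamma$. We work on the event $\mathcal E$.

**Weights.** With probability $1-Cn^2e^{-cd}$, all clean points pass the norm test and their pairwise cosines are at most $1/10$ in magnitude. Suppose an outlier has $N\ge1$ clean neighbors. The Gram matrix of their directions has largest eigenvalue greater than $N/4$ and at most $1+(N-1)/10$. Hence $N\le5$.

No two clean points are neighbors, so at most $5n/L$ of them lie outside $\mathcal I$. By (E1) and Lemma 9,
$$\sum_G(1-a_i)\le7n/L.$$

**The score.** The function $\psi$ is odd and integrable. Almost everywhere,
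$$|\psi'-\mathbf 1_{[-L,L]}|\le CL/\Lambda=C/L^2.$$
Its Fourier transform is
$$\hat\psi(\omega)=\frac{2\sin(L\omega)}{\mathrm i\omega^2}\,\big(1-\hat k(\Lambda\omega)\big),$$
which vanishes for $|\omega|\le1/\Lambda$. Therefore $\int|\hat\psi|\le4\Lambda$ and $\int\psi^2\le2L^2\Lambda$.

**Convexity.** By Lemma 6, the ball $\|w-\tilde w\|\le1$ contains $w^*$ and lies within distance $2$ of it. Apply (5) with $s=L$, and use $\sum_ia_ix_ix_i^\top\preceq LnI$. It follows that $F$ is strongly convex on the ball, with modulus at least
$$m-Cn\frac{\log L}L-C\sqrt{nd}-\frac{Cn}L\ \ge\ (1-\gamma/4)\,m.$$
First-order optimality of $\hat w$ then gives

$$\|\hat w-w^*\|\le\frac{\|\nabla F(w^*)\|}{(1-\gamma/4)\,m}.\tag{12}$$

**Clean part of the gradient.** Condition on the covariates. The variables $\psi(\epsilon_i)$ are independent and centered, with variance at most $(1+C/L^2)^2$. By (E1),
$$\mathbb E\Big\|\sum_Ga_ix_i\psi(\epsilon_i)\Big\|^2\le(1+C/L^2)^2\,d\,(m+C\sqrt{nd}).$$
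The norm is a $C\sqrt n$-Lipschitz function of the noise. By Gaussian concentration, it is at most $(1+\gamma/4)\sqrt{md}$ with probability $1-e^{-c\gamma^2d}$.

**Outlier part of the gradient.** Condition on everything except $g$. For an outlier $i\in\mathcal I$, put $t_i=Rx_i^\top u$ and $\psi_i=\psi(y_i-x_i^\top w_0-t_i)$. The variable $t_i$ is Gaussian with variance at least $R^2/2$. Its density is thus at most $C/R$, and so $\mathbb E\psi_i^2\le CL^2\Lambda/R$.

If $i\ne j$ are not neighbors, then $t_i$ and $t_j$ have correlation at most $\frac12$ in magnitude. For $|\omega|,|\omega'|\ge1/\Lambda$ we then have
$$\operatorname{Var}(\omega t_i+\omega't_j)\ge R^2(\omega^2+\omega'^2)/4\ge R^2/(2\Lambda^2).$$
Fourier inversion gives $|\mathbb E\psi_i\psi_j|\le C\Lambda^2e^{-R^2/(4\Lambda^2)}$.

Each point of $\mathcal I$ has at most $L$ neighbors, and $|x_i^\top x_j|\le2d$. Using Cauchy–Schwarz for neighboring pairs,
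$$\mathbb E\Big\|\sum_{i\notin G}a_ix_i\psi_i\Big\|^2\le Cnd\Big(\frac{L^3\Lambda}R+n\Lambda^2e^{-R^2/(4\Lambda^2)}\Big)\le\frac{\gamma^3}{32}\,md.$$
The last step uses $R\ge C_\gamma\sqrt{\log n}$. By Markov's inequality, this part has norm at most $(\gamma/4)\sqrt{md}$ with probability $1-\gamma/2$.

The other failure probabilities sum to at most $\gamma/2$. The theorem follows from (12), because $(1+\gamma/2)/(1-\gamma/4)\le1+\gamma$. ∎

## D Proof of Theorem 5

Let $P_w$ denote the law of a clean pair with model $w$, and also its density.

### Part (a)

Let $\tau=\alpha/400$ and $\ell=30R\sqrt{\log n}$. Taking $c$ small ensures $\ell\le\tau$. With independent copies $u_1,u_2$ of $u$, set $w_1=Ru_1$ and $w_2=(\tau,0,\dots,0)+Ru_2$. Writing $\varphi_d$ and $\varphi$ for standard Gaussian densities, define
$$A(x,y)=\varphi_d(x)\,\varphi(|y|+\tau|x_1|+\ell),\qquad A_j=\min\{A,P_{w_j}\},\qquad q_j=1-\int A_j.$$
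Here $x_1$ is the first coordinate of $x$. Note that $1-\int A\le\tau+\ell\le2\tau$.

We define two instances. In the first, $w^*=w_1$ and the adversary draws $w_2$ privately. Each point is independently designated an outlier with probability $q_2/(1+q_2)$, and is then drawn from $(P_{w_2}-A_2)/q_2$. If there would be more than $\alpha n$ outliers, the adversary uses none. The second instance exchanges the indices. Both are $R$-blind.

Given $(w_1,w_2)$, and ignoring the cap on the number of outliers, the points in the two instances are i.i.d. with respective densities
$$\frac{P_{w_1}+P_{w_2}-A_2}{1+q_2}\qquad\text{and}\qquad\frac{P_{w_1}+P_{w_2}-A_1}{1+q_1}.$$

With probability at least $0.98$ we have $\|u_1\|,\|u_2\|\le10$. Fix such a pair. Then $A\le P_{w_j}$ unless $|Rx^\top u_j|>\ell$, so $\|A-A_j\|_1\le2n^{-4.5}$. The two densities are thus within $4n^{-4.5}$ in total variation, and the two samples are within $0.01$.

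By Markov's inequality, the cap is exceeded with probability at most $nq_j/\max\{\alpha n,1\}\le0.01$. Hence the actual data distributions are within $0.03$.

On the other hand, $\|w_1-w_2\|\ge\tau-20R\ge\tau/3$. So the two conditional probabilities of an error of at least $\tau/6$ sum to at least $0.97$. Averaging over $(w_1,w_2)$, one of the instances has such an error with probability at least $0.98\cdot0.97/2>0.4$. ∎

### Part (b)

Assume $R\le1$. The estimates below hold with probability $1-o(1)$.

**The estimator.** Let $\mathcal I=\{i:|\,\|x_i\|^2/d-1|\le d^{-1/4}\}$ and $a=\mathrm{FILTER}(x\mapsto x,\mathcal I,\sqrt d)$. By a $\chi^2$ bound and Lemma 9, the clean points lose weight $O(n/\sqrt d)$.

Let $\mathcal A$ be the class of intersections of at most five halfspaces in $\mathbb R^{d+1}$. It has VC dimension $O(d)$. Consider the pairs $(m',w)\in[n]\times\mathbb R^d$ with
$$\sum_ia_i\mathbf 1_A(x_i,y_i)\ge m'P_w(A)-nd^{-1/5}\qquad\text{for all }A\in\mathcal A.$$
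Choose one with the largest $m'$, and output its vector $\hat w$. By the VC inequality, $(m,w^*)$ is such a pair. So $m'\ge m$, and for all $A\in\mathcal A$,

$$mP_{\hat w}(A)\le mP_{w^*}(A)+\sum_{i\notin G}a_i\mathbf 1_A(x_i,y_i)+2nd^{-1/5}.\tag{13}$$

**A slab in which few outliers fit the model.** Let $t_0=\frac12\sqrt{\log d}$ and $W=\sqrt{Rt_0}$, so that $W\to\infty$. Averaging over $t\in[1,t_0]$ gives a value $t$, independent of $g$, for which the set
$$B_t=\{i\notin G:\ |y_i-x_i^\top w_0-Rt|\le W+1\}$$
has size at most $2n(W+1)/(R(t_0-1))=o(n)$.

Let $S=\{t\le x^\top u\le t+1\}$, and let $p$ be the standard Gaussian measure of $[t,t+1]$. For large $d$ we have $p\ge d^{-1/6}$. Every $P_w$ gives $S$ probability $(1+o(1))p$.

For any fixed set $B$ of outliers, we claim that

$$\sum_{i\in B}a_i\mathbf 1_S(x_i)\le2p|B|+o(pn).\tag{14}$$

To see this, majorize $\mathbf 1_{[t,t+1]}$ by a $(\log d)$-Lipschitz function $f\le1$ supported within $1/\log d$ of the interval. For $i\in\mathcal I$, we have $\mathbb Ef(x_i^\top u)\le2p$. By the filter constraint, $\frac1n\sum_Ba_if(x_i^\top u)$ is a $(d^{-1/4}\log d)$-Lipschitz function of $g$. Gaussian concentration proves (14).

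Write $r=y-x^\top w^*$. An outlier in $S$ with $|r|\le W$ belongs to $B_t$. By (14), the outliers have weight at most $(2\alpha+o(1))pn$ in $S$, and weight $o(pn)$ in $S\cap\{|r|\le W\}$.

**Conclusion.** Assume $\hat w\ne w^*$, and let $Z=x^\top(\hat w-w^*)$. Under $P_{\hat w}$, the residual $r$ is $Z$ plus an independent standard Gaussian. Apply (13) to $S\cap\{r>3\}$ and $S\cap\{r<-3\}$. For small $\alpha_0$, this gives $P_{\hat w}(|r|>3\mid S)\le0.01$, and hence $\Pr(|Z|>3\mid S)\le0.02$.

Write $\hat w-w^*=hu+v$ with $v\perp u$. Given $S$, the variable $Z$ is the sum of $h\,x^\top u$, where $x^\top u\in[t,t+1]$, and an independent $\mathcal N(0,\|v\|^2)$ variable. The previous bound forces $|h|t\le3$ and $\|v\|\le3$. Consequently $P_{\hat w}(|r|>W\mid S)=o(1)$.

Now apply (13) to $S\cap\{Z>0,\ 0<r\le W\}$ and to $S\cap\{Z<0,\ -W\le r<0\}$, and add the results. With $\Phi$ the Gaussian distribution function,
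$$\mathbb E[\Phi(|Z|)\mid S]\le\tfrac12+o(1).$$
So $Z\to0$ in probability given $S$. This forces $\|v\|\to0$ and $ht\to0$. Since $t\ge1$ and $\|u\|\le2$, we conclude that $\|\hat w-w^*\|\to0$. ∎
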